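# Superpolynomial convergence in finite dimension of an explicit primal–dual algorithm with prescribed coefficients and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearly constrained convex optimization in finite dimension by algorithms whose coefficients are all fixed in advance. Such an algorithm forms linear combinations, multiplies by the constraint matrix and its transpose, and evaluates the proximal map of the objective or, if it is Lipschitz, the gradient. For each of the two oracles we prove that there is one choice of coefficients, independent of the dimension and the data, with the following property. On every problem that has a saddle point, the outputs converge to the minimum-norm saddle point, and the objective residual and feasibility violation after $k$ steps are $\mathcal O(\exp(-(\ln k/\ln\ln k)^2))$. In particular, one fixed-step gradient method is faster than every power of $k$ on every convex function on $\mathbb R^n$ that has a Lipschitz gradient and a minimizer. The constants necessarily depend on the problem, and the statement fails in infinite dimension. The result is an existence theorem in exact arithmetic, not a practical method.

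## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$
where $f$ is proper, lower semicontinuous and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We assume that the saddle-point set
$$\Omega=\{(x,\lambda):Ax=b,\ -A^\top\lambda\in\partial f(x)\}$$
is nonempty. Its element of least norm, $(x^*,\lambda^*)$, consists of the minimum-norm solution and the minimum-norm multiplier. The objective is accessed through one of two oracles:

- **(P)** $P=\operatorname{prox}_f=(I+\partial f)^{-1}$;
- **(G)** $P=\nabla f$, when $f$ has a globally Lipschitz gradient.

Without constraints, Nesterov [1] obtained the rate $\mathcal O(k^{-2})$. Attouch and Peypouquet [2] improved it to $o(k^{-2})$ for the damping parameters $\alpha>3$. Yang et al. [3] showed that no further universal gain is possible for that iteration, even for a fixed function of one variable. Li, He and Xiao [4] combined the rate $o(k^{-2})$ with convergence to the minimum-norm minimizer.

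For problem (1), Boţ et al. [5] derived an augmented Lagrangian method with rate $\mathcal O(k^{-2})$. Li, Xiao, He and Zhao [6] discretized a mixed-order system with implicit Hessian damping and Tikhonov regularization. They obtained $\mathcal O(k^{-2})$ rates for possibly nonsmooth objectives, and minimum-norm convergence under smoothness and a condition on the trajectory. Li and Xiao [7] removed that condition for a related system in continuous time.

Each step of the algorithm in [6] minimizes $f$ plus a quadratic that involves $A$, which can be as hard as (1). Methods that use $f$ and $A$ separately have weaker guarantees. The general rate is $\mathcal O(k^{-1})$ [8] or $o(k^{-1})$ [9]. Condat et al. [10] reach $\mathcal O(k^{-2})$ for smooth $f$, using a lower bound on the nonzero singular values of $A$.

These exponents match the worst-case lower bounds [11, 12, 13], whose examples grow in dimension with $k$. In fixed dimension, cutting-plane methods converge geometrically [11], but they compute inner products and adapt their steps to the data. For prescribed coefficients, polynomial arguments give lower bounds already in dimension one (see [14] and Section 4), which suggests that such methods cannot profit from finite dimension. In those arguments, however, the hard problem changes with $k$. The rates in [2, 4, 6] describe one fixed problem as $k\to\infty$.

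We therefore ask how fast an explicit scheme with prescribed coefficients can be on each fixed problem. The general scheme has query points $(y_k,\eta_k)$ and outputs $(x_k,\lambda_k)$, $k\ge1$, given by
$$\begin{aligned}
y_k&=\sum_{i<k}\big(\alpha_{ki}P(y_i)+\beta_{ki}A^\top\eta_i\big),&\eta_k&=\sum_{i<k}\gamma_{ki}(Ay_i-b),\\
x_k&=\sum_{i\le k}\big(\alpha'_{ki}P(y_i)+\beta'_{ki}A^\top\eta_i\big),&\lambda_k&=\sum_{i\le k}\gamma'_{ki}(Ay_i-b).
\end{aligned}\tag{2}$$
It uses no norms, function values or tests. For $A=0$, $b=0$ and oracle (G), it is a fixed-step method in the sense of Drori and Teboulle [15]. Throughout, $\Lambda_k=\ln k/\ln\ln k$.

Our contributions are the following.

- **(i)** For each oracle, one choice of the coefficients in (2) gives $(x_k,\lambda_k)\to(x^*,\lambda^*)$ and
$$|f(x_k)-f(x^*)|+\|Ax_k-b\|=\mathcal O(e^{-\Lambda_k^2})$$
on every finite-dimensional problem with $\Omega\neq\emptyset$. The implied constant depends on the problem. The coefficients do not, even through a Lipschitz constant or $\|A\|$.
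- **(ii)** If $f$ is also semialgebraic, the distance to $(x^*,\lambda^*)$ decays faster than every power of $k$.
- **(iii)** The part of a problem that the scheme can reach splits into blocks on which the oracles are affine and blocks on which oracle calls can approximate inner products. This lets a prescribed scheme imitate an adaptive one.

The starting point is the observation behind the implicit Hessian damping of [6]: a gradient at a displaced point contains a Hessian–vector product. The next Taylor term is bilinear in the displacements, so it can multiply vectors that the algorithm has computed.

Several ingredients are borrowed. Obtaining products from finite differences of a nonlinearity is standard for neural networks [16, 17], where the nonlinearity is known and scalar. The commutator operator in Section 2 is used for simultaneous block diagonalization [18]. Lemma 3.1 is a continuous variant of the ellipsoid method [11], whose use for contractions is studied in [19]. The nested solver is built on the proximal point idea [20].

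Section 2 constructs the inner products. Section 3 presents the algorithm and proves its convergence. Section 4 gives examples, and Section 5 concludes.

## 2 Inner Products from Oracle Calls

A *system* $\Sigma=(V;T_1,T_2,T_3)$ consists of a finite-dimensional Euclidean space $V$ and three Lipschitz maps $T_i:V\to V$, each the gradient of a function. A *program* is a finite list of instructions acting on input vectors. Each instruction either applies some $T_i$ to an available vector or forms a linear combination of available vectors with fixed real coefficients. The empty combination is $0$. The *cost* is the number of applications of the $T_i$. A program can be run in every system, and it is *constant* if it has no inputs.

Three properties follow by induction on the instructions.

- If all $T_i$ are affine, we call $\Sigma$ *affine*. Every program is then an affine map.
- Programs commute with linear isometries. Replacing each $T_i$ by $sT_i(\cdot/s)$, $s>0$, replaces the map $C$ computed by a program with $sC(\cdot/s)$.
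- Call $\Sigma$ *decomposable* if, for some orthogonal projection $\Pi\ne0,I$ and all $i$, the vector $\Pi T_i(z)$ depends only on $\Pi z$, and $(I-\Pi)T_i(z)$ only on $(I-\Pi)z$. Then $\Sigma$ is the orthogonal sum of two systems, and every program acts on them separately.

The values of the constant programs form a linear subspace $V_0$ that is invariant under all $T_i$. We call $\Sigma$ *cyclic* if $V_0=V$. We call it *prime* if it is cyclic, indecomposable, not affine, and satisfies $\sum_i\|T_i(0)\|^2=1$.

Let $\mathcal Y_\ell$ be the set of systems on $\mathbb R^d$, $1\le d\le\ell$, with Lipschitz constants at most $\ell$ and $\sum_i\|T_i(0)\|^2=1$. By the Arzelà–Ascoli theorem, it is a compact metric space under locally uniform convergence. On it, each program is jointly continuous in the system and the inputs.

**Lemma 2.1.** *There are increasing compact sets $\mathcal K_\ell\subset\mathcal Y_\ell$ of prime systems such that every prime system belongs, up to isometry, to $\mathcal K_\ell$ for all large $\ell$.*

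*Proof.* A system is cyclic when the values of finitely many constant programs span $V$, which is an open condition. Affine systems form a closed set. So do decomposable systems, because the projections $\Pi\ne0,I$ form a compact set. Hence the prime systems are open in each $\mathcal Y_j$. Let $\mathcal K_\ell$ be the union over $j\le\ell$ of the points of $\mathcal Y_j$ at distance at least $1/\ell$ from its nonprime part. ∎

Fix $\mathcal K=\mathcal K_\ell$, and consider a uniformly bounded family of multilinear maps $V^j\to V$, one for each $\Sigma\in\mathcal K$. We call it *attainable* if there is $C$ such that, for every $\delta\in(0,\frac12]$, one program of cost at most $\delta^{-C}$ computes it within $\delta$ for all $\Sigma\in\mathcal K$ and all inputs in the unit ball. By homogeneity, the unit ball may be replaced by the ball of radius $1/\delta$.

Attainability is preserved by linear combination, composition, and substitution of constant programs. We also use the following limit rule.

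> **(L)** Suppose that $F_k\to F$ geometrically, uniformly on $\mathcal K$. Suppose that $F_k$ is a sum of $e^{\mathcal O(k)}$ terms with fixed coefficients of size $e^{\mathcal O(k)}$, each a multilinear composition of $\mathcal O(k)$ maps from a fixed finite list of attainable maps. Then $F$ is attainable.

Indeed, all intermediate vectors and all error amplification factors in a term have size $e^{\mathcal O(k)}$. It suffices to take $k$ proportional to $\ln(1/\delta)$ and to compute each map within a large fixed power of $\delta$.

**Lemma 2.2.** *There are finitely many symmetric matrices $H_j$ and $L_j[u]$, the latter linear in $u\in V$, which depend continuously on $\Sigma\in\mathcal K$ and have the following properties.*

*(a) The maps $w\mapsto H_jw$ and $(u,w)\mapsto L_j[u]w$ are attainable.*

*(b) For each $\Sigma\in\mathcal K$, some $L_j$ is nonzero, and every symmetric matrix commuting with all $H_j$ is a multiple of $I$.*

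*Proof.* By compactness, there are constant programs $v_1,\dots,v_s$ whose values span $V$ in every $\Sigma\in\mathcal K$. With $\xi$ a standard Gaussian vector in $\mathbb R^s$, put
$$\tilde T_i(z)=\mathbb E\,T_i\Big(z+\sum_{j}\xi_jv_j\Big).$$
The covariance $\sum_jv_jv_j^\top$ is positive definite and continuous in $\Sigma$. Hence all derivatives of $\tilde T_i$ are jointly continuous in $(\Sigma,z)$. Truncating $\xi$ and rounding it to a grid gives a program of cost $\delta^{-\mathcal O(1)}$ that computes $\tilde T_i$ within $\delta^3$.

For a constant program $a$, first and second difference quotients with step $\delta$ now compute
$$Hw=D\tilde T_i(a)w,\qquad L[u]w=D^2\tilde T_i(a)[u,w]\tag{3}$$
within $\mathcal O(\delta)$. These maps are therefore attainable. The matrices $H$ and $L[u]$ are symmetric, because $\tilde T_i$ is a gradient.

Fix $\Sigma\in\mathcal K$. Convolution with a nondegenerate Gaussian is injective on bounded continuous functions, since its Fourier transform has no zeros. Suppose that a nonscalar symmetric matrix commutes with all $D\tilde T_i(z)$. Then so does one of its spectral projections $\Pi\neq0,I$. For $w\in\ker\Pi$ this gives $\Pi(\tilde T_i(z+w)-\tilde T_i(z))=0$ for all $z$. Injectivity gives the same identity for $T_i$, whose increments are bounded in $z$. The argument also applies to $I-\Pi$, so $\Sigma$ is decomposable, a contradiction.

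Similarly, if all $D^2\tilde T_i$ vanished identically, then all mixed second differences of the $T_i$ would vanish, and $\Sigma$ would be affine.

Since $V$ is finite-dimensional, finitely many points $z$ already give (b) for this $\Sigma$. They are values of constant programs, because $\Sigma$ is cyclic. Both parts of (b) are open conditions on $\Sigma$; the second says that $X\mapsto(H_jX-XH_j)_j$ is injective on traceless symmetric matrices. By compactness, one finite list of maps (3) serves all of $\mathcal K$. ∎

**Theorem 2.3.** *For every $\ell$ there is $C$ with the following property. Let $\delta\in(0,\frac12]$, and let $\varphi:\mathbb R\to\mathbb R$ be $\delta^{-1}$-Lipschitz with $|\varphi(0)|\le\delta^{-1}$. Then some program with inputs $u,u',w$ and cost at most $\delta^{-C}$*

*(a) computes $\varphi(\langle u,u'\rangle)w$ within $\delta$ in every $\Sigma\in\mathcal K_\ell$, for all inputs of norm at most $\delta^{-1}$;*

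*(b) returns $0$ in every affine system.*

*Proof.* Let $d=\dim V$. On symmetric matrices define
$$\Delta X=\sum_j\big(H_j^2X-2H_jXH_j+XH_j^2\big).$$
This operator is self-adjoint for the Frobenius product, and $\langle\Delta X,X\rangle=\sum_j\|H_jX-XH_j\|_F^2$. By Lemma 2.2, its kernel is $\mathbb RI$. By continuity and compactness, its nonzero eigenvalues lie in a compact subset of $(0,\infty)$ independent of $\Sigma$. Thus, for a small fixed $\tau>0$,
$$(\mathrm{Id}-\tau\Delta)^kX\to\frac{\operatorname{tr}X}{d}\,I\tag{4}$$
geometrically, uniformly for $\Sigma\in\mathcal K$ and bounded $X$.

We use (4) twice. First take
$$X=\tfrac12\sum_j\big(L_j[u]L_j[u']+L_j[u']L_j[u]\big).$$
Expanding the left side of (4), applied to $w$, gives a sum of the form required in (L). Hence $\langle Su,u'\rangle w$ is attainable, where the symmetric matrix $S$ is defined by $\langle Su,u'\rangle=\operatorname{tr}X/d$. Since $\langle Su,u\rangle=\sum_j\|L_j[u]\|_F^2/d$, the number $\kappa=\operatorname{tr}S/d$ is positive. It is also continuous on $\mathcal K$.

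Next, every symmetric $Y$ satisfies
$$\langle(\Delta Y)u,u'\rangle=\sum_j\big(\langle Yu,H_j^2u'\rangle-2\langle YH_ju,H_ju'\rangle+\langle YH_j^2u,u'\rangle\big).$$
So (4) with $X=S$, together with (L), shows that $\kappa\langle u,u'\rangle w$ is attainable.

Setting $u=u'=T_i(0)$ and summing over $i$ shows that $w\mapsto\kappa w$ is attainable. For small fixed $\tau'>0$, the series $\kappa^{-1}=\tau'\sum_{i\ge0}(1-\tau'\kappa)^i$ and (L) show that $w\mapsto w/\kappa$ is attainable. Therefore $\langle u,u'\rangle w$ is attainable.

For general $\varphi$, rescaling reduces the task to computing $\psi(t)w$ within a fixed power of $\delta$. Here the inputs lie in the unit ball, $t=(1+\langle u,u'\rangle)/2$, and $\psi:[0,1]\to[-1,1]$ is $1$-Lipschitz. The Bernstein polynomial of $\psi$ of degree $k$ has error at most $k^{-1/2}$. Its value times $w$ is the vector $w_0^k$ given by de Casteljau's recursion
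$$w_i^0=\psi(i/k)w,\qquad w_i^{j+1}=w_i^j+t\,(w_{i+1}^j-w_i^j).$$
This takes $\mathcal O(k^2)$ multiplications by $t$. The steps are convex combinations, so the errors of the $k$ levels only add. This proves (a).

Finally, let $G$ be a program that approximates $\langle u,u'\rangle w$, and write $t_i=T_i(0)$. The program
$$w\mapsto\sum_i\big[G(t_i,t_i,w)-G(t_i,0,w)-G(0,t_i,w)+G(0,0,w)\big]$$
approximates the identity on $\mathcal K$ and vanishes in every affine system. Applying it to the output, with both programs accurate to a large fixed power of $\delta$, gives (a) and (b) together. ∎

## 3 An Explicit Primal–Dual Algorithm and Its Convergence Analysis

The cost in Theorem 2.3 is polynomial in $1/\delta$. This is too high for running a cutting-plane method at the final accuracy. We therefore run it only at moderate accuracy, inside a recursion whose rescalings are exact linear operations.

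Fix a program $B$ with one input. In every system it defines a Lipschitz map. Call a system *admissible* if this map is monotone and has a zero, and let $z^*$ be the zero of least norm. For $\epsilon>0$, the map $B+\epsilon I$ then has an $\epsilon^{-1}$-Lipschitz inverse. Its zero $z(\epsilon)$ satisfies $\|z(\epsilon)\|\le\|z^*\|$ and tends to $z^*$ as $\epsilon\downarrow0$ [21, Chapter 23].

For integers $\ell\ge1$ and $\mu\ge2^{15}\ell^2$, set
$$M=2^\mu,\quad\alpha=\frac1{16\ell},\quad\nu=M^{-8},\quad q=\lceil4\alpha^{-2}\ln M\rceil,\quad h=16\mu,\quad\rho_t=e^{\alpha^2t}.$$
Then
$$\alpha\ge\mu^{-1},\qquad q\le\mu^2,\qquad(q+1)(h+1)\le\mu^3,\qquad\rho_t\le M^4\le\rho_q\quad(t<q).\tag{5}$$
Let $\theta$ equal $1$ on $(-\infty,\nu^2]$, equal $0$ on $[4\nu^2,\infty)$, and be affine in between.

**Lemma 3.1.** *Let $\dim V\le\ell$. Let $G=I-\Phi$, where $\Phi:V\to V$ is $(1-1/M)$-Lipschitz and its fixed point satisfies $\|u^*\|\le1$. Put $u_0=\bar u_0=0$ and $S_0=I$. For $0\le t<q$, let $\|g_t-G(u_t)\|\le M^{-10}$, put $\gamma_t=\langle S_t^{-1}g_t,g_t\rangle$, and let*
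$$\begin{aligned}
e_t&\approx(\nu^2+\gamma_t)^{-1/2}g_t,&S_{t+1}&=S_t+2\alpha e_te_t^\top,\\
u_{t+1}&\approx u_t-\alpha\rho_tS_{t+1}^{-1}e_t,&\bar u_{t+1}&\approx\bar u_t+\theta(\gamma_t)(u_t-\bar u_t),
\end{aligned}\tag{6}$$
*where $\approx$ allows an error of norm $M^{-20}$. Then, for $t<q$ and as soon as each quantity is defined,*
$$\|u_t\|,\ \|\bar u_{t+1}\|\le2M^4,\quad\|g_t\|\le3M^4,\quad\|e_t\|\le3M^{12},\quad I\preceq S_{t+1}\preceq M^{25}I.\tag{7}$$
*Moreover, $\|\bar u_q-u^*\|\le1/(8M)$.*

*Proof.* Write $z_t=u_t-u^*$ and $\|z\|_S^2=\langle Sz,z\rangle$. The map $G$ is $2$-Lipschitz and $M^{-1}$-strongly monotone, so
$$\langle g_t,z_t\rangle\ge\|z_t\|^2/M-M^{-10}\|z_t\|.\tag{8}$$

We prove by induction that $\|z_t\|_{S_t}\le\rho_t$. This holds for $t=0$. If it holds up to some $t<q$, then $\|z_t\|\le M^4$, and (7) follows; for its last part use $1+18\alpha qM^{24}\le M^{25}$. Also
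$$\|e_t\|_{S_{t+1}^{-1}}\le\|e_t\|_{S_t^{-1}}\le1+M^{-20}.$$
Together with (8), this places $\sigma=\langle e_t,z_t\rangle/\rho_t$ in $[-2M^{-2},1+M^{-20}]$. Hence $\sigma^2-\sigma\le3M^{-2}$, and
$$\begin{aligned}\|z_t-\alpha\rho_tS_{t+1}^{-1}e_t\|_{S_{t+1}}^2&=\|z_t\|_{S_t}^2+2\alpha\rho_t^2(\sigma^2-\sigma)+\alpha^2\rho_t^2\|e_t\|^2_{S_{t+1}^{-1}}\\&\le\rho_t^2\big(1+\tfrac32\alpha^2\big).\end{aligned}$$
The error in $u_{t+1}$ has $S_{t+1}$-norm at most $M^{25/2-20}\le\alpha^2/4$. Thus $\|z_{t+1}\|_{S_{t+1}}\le\rho_t(1+\alpha^2)\le\rho_{t+1}$, which completes the induction.

Suppose that $\gamma_t\ge\nu^2$ for all $t<q$. Then $\|e_t\|_{S_t^{-1}}^2\ge\frac13$, so
$$\det S_{t+1}\ge(1+\tfrac23\alpha)\det S_t\ge e^{\alpha/2}\det S_t.$$
This gives $\|S_q\|\ge e^{\alpha q/(2\ell)}=\rho_q^8\ge M^{32}$, contrary to (7). Hence $\theta(\gamma_t)=1$ for some $t<q$.

Whenever $\theta(\gamma_t)>0$, we have $\langle g_t,z_t\rangle\le2\nu\rho_t$, and (8) gives $\|z_t\|^2\le3M^{-3}$. So $\bar u_q$ is within $qM^{-20}$ of a convex combination of such points $u_t$. Finally, $2M^{-3/2}+qM^{-20}\le1/(8M)$. ∎

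The updates (6) can be carried out by programs. Theorem 2.3 supplies the products
$$S_tw=w+2\alpha\sum_{i<t}\langle e_i,w\rangle e_i.$$
We obtain $S_t^{-1}w$ by $M^{26}$ steps of $v\leftarrow v+M^{-25}(w-S_tv)$ from $v=0$. Under (7) this iteration contracts with factor $1-M^{-25}$. Its truncation error is at most $e^{-M}\|w\|$, and the errors of its steps only add.

The functions $\theta$ and $\gamma\mapsto(\nu^2+\max\{\gamma,0\})^{-1/2}$ are $M^{24}$-Lipschitz. Hence Theorem 2.3 with $\delta=M^{-100}$ performs (6) with the required accuracy in every $\Sigma\in\mathcal K_\ell$. We fix $C_\ell$, independent of $\mu$, such that one step of (6) and one evaluation of $B$ together cost at most $M^{C_\ell}$. In an affine system these programs give $\bar u_q=0$, by Theorem 2.3(b).

Now define the residuals
$$F_j(y;c)=M^{-1}B(y)+M^{-j}y-c,\qquad j\ge0.$$
For each prescribed number $r>0$ we define programs $R_{j,r}(y,c)$ recursively. Let $R_{0,r}(y,c)=c-M^{-1}B(y)$. To define $R_{j+1,r}(y,c)$, put
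$$c(u)=c+(M^{-j}-M^{-j-1})y+Mru,$$
so that
$$F_j(y;c(u))=F_{j+1}(y;c)-Mru.\tag{9}$$
Let $\tilde Y(u)$ be the result of applying $R_{j,2^{-i}M^6r}(\cdot,c(u))$ to $y$ successively for $i=0,\dots,h-1$. Run the programs for (6) with
$$g_t=F_{j+1}(\tilde Y(u_t);c)/(Mr),$$
and return $\tilde Y(\bar u_q)$.

**Lemma 3.2.** *The cost of $R_{j,r}$ is at most $M^{C_\ell}\mu^{3j}$. Let $\Sigma$ be admissible with $\operatorname{Lip}B\le M/2$, and let $y'=R_{j,r}(y,c)$.*

*(a) If $\Sigma\in\mathcal K_\ell$ and $\|F_j(y;c)\|\le r$, then $\|F_j(y';c)\|\le r/2$.*

*(b) If $\Sigma$ is affine, then $y'$ lies in the span of $y$, $c$ and $B(V)$, and*
$$\|y'-y\|\le\tfrac12(3^{h^j}-1)\|F_j(y;c)\|.$$

*Proof.* The costs satisfy $c_0\le M^{C_\ell}$ and $c_{j+1}\le(q+1)(hc_j+M^{C_\ell})$. The cost bound follows from (5).

(a) For $j=0$ we have $y'-y=-F_0(y;c)$ and $F_0(y';c)=M^{-1}(B(y')-B(y))$, which proves the claim. Assume it for $j$, and let $\|F_{j+1}(y;c)\|\le r$.

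Let $Y(u)$ be the exact solution of $F_j(Y(u);c(u))=0$. The map $Y$ is $M^{j+1}r$-Lipschitz, and
$$G(u):=\frac{F_{j+1}(Y(u);c)}{Mr}=u-\Phi(u),\qquad\Phi(u)=\frac{1-1/M}{M^{j+1}r}\,(Y(u)-y).$$
So $\Phi$ is $(1-1/M)$-Lipschitz. At its fixed point $u^*$ we have $F_{j+1}(Y(u^*);c)=0$. Strong monotonicity gives $\|Y(u^*)-y\|\le M^{j+1}r$, and therefore $\|u^*\|=\|\Phi(u^*)\|\le1$.

If $\|u\|\le2M^4$, then (9) gives $\|F_j(y;c(u))\|\le M^6r$. By the induction hypothesis, the $h$ calls reduce this residual to $M^{-10}r$. Equivalently,
$$\tilde Y(u)=Y(\tilde u)\quad\text{for some }\tilde u\text{ with }\|\tilde u-u\|\le M^{-11}.$$
By induction on $t$, using (7), we get $\|g_t-G(u_t)\|\le2M^{-11}$, and all updates (6) have the required accuracy. Lemma 3.1 yields
$$\|F_{j+1}(y';c)\|\le2Mr\Big(\frac1{8M}+M^{-11}\Big)\le\frac r2.$$

(b) The case $j=0$ is clear. Assume the claim for $j$, and put $\Theta=3^{h^j}$. Since $F_j(\cdot;c)$ is $2$-Lipschitz, one call at level $j$ multiplies the residual by at most $\Theta$. Thus $i$ successive calls move the point by at most $\frac12(\Theta^i-1)$ times the initial residual. At level $j+1$ the output is $\tilde Y(0)$. Both assertions follow from the form of $c(0)$ and from (9), with $i=h$. ∎

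For a large budget $N$, choose
$$\mu=\lceil60\Lambda_N\rceil,\qquad J=\lfloor\Lambda_N/20\rfloor,\qquad s=\lfloor N^{1/3}\rfloor,\qquad\epsilon_N=M^{1-J}.$$
Let $\ell=\ell_N$ tend to infinity so slowly that $2^{15}\ell^2\le\mu$ and $C_\ell\le\sqrt{\ln\ln N}$. For large $N$ we then have $\mu\le\ln N$ and
$$M,\ M^{C_\ell}=N^{o(1)},\qquad h^J\le\mu^{3J}\le N^{3/20},\qquad\epsilon_N=e^{-(3\ln2+o(1))\Lambda_N^2}.\tag{10}$$

> **Algorithm 1 (budget $N$).**
>
> **Step 1.** Starting from $0$, apply $R_{J,2^{-i}}(\cdot,0)$ for $i=0,\dots,2\mu J-1$. Call the result $y$.
>
> **Step 2.** Starting from $z=y$, perform $s$ updates $z\leftarrow z^+$. Here $z^+$ is the result of $s$ iterations $v\leftarrow z-M^{-1}B(v)$ from $v=z$. Return the final point $z_N$.

This is a constant program. By (10) its cost is $\mathcal O(N^{2/3})$. For the finitely many $N$ for which the parameters are undefined or the cost exceeds $N$, we put $z_N=0$.

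**Theorem 3.3.** *In every admissible system,*
$$\|B(z_N)\|=\mathcal O(\epsilon_N),\qquad\|z_N-z^*\|\le\|z(\epsilon_N)-z^*\|+\mathcal O(N\epsilon_N).$$

*Proof.* The map $B$ preserves $V_0$, so the equation $B(z)+\epsilon z=0$ can be solved in $V_0$. Hence $z(\epsilon)$ and $z^*$ lie in $V_0$, and we may assume $V=V_0$.

Split the system into an orthogonal sum of indecomposable systems. Each summand is cyclic and admissible. The vectors $z_N$, $z(\epsilon)$ and $z^*$ split accordingly, so it suffices to treat one nonzero summand. In it some $T_i(0)$ is nonzero, since otherwise every constant program would return $0$. After rescaling, the summand is therefore prime or affine. Take $N$ so large that $\operatorname{Lip}B\le M/2$ and $\|B(0)\|\le M$.

Consider one update in Step 2, and let $\bar z$ solve $\bar z+M^{-1}B(\bar z)=z$. The inner iteration is a $\frac12$-contraction, so $\|z^+-\bar z\|\le2^{-s}\|B(\bar z)\|/M$. Monotonicity gives $\langle B(z)-B(\bar z),B(\bar z)\rangle\ge0$. Thus
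$$\|B(z^+)\|\le(1+2^{-s})\|B(\bar z)\|,\qquad\|B(\bar z)\|^2+\|B(z)-B(\bar z)\|^2\le\|B(z)\|^2,\tag{11}$$
and $\|z^+-z\|\le\|B(z)\|$. Since $(1+2^{-s})^s\le2$, we obtain
$$\|B(z_N)\|\le2\|B(y)\|,\qquad\|z_N-y\|\le2s\|B(y)\|.\tag{12}$$

**Case I: the system is prime.** It belongs to $\mathcal K_{\ell_N}$ for large $N$. Lemma 3.2(a) gives
$$\|B(y)+\epsilon_Ny\|=M\|F_J(y;0)\|\le M^{1-2J}.$$
Hence $\|y-z(\epsilon_N)\|\le M^{-J}\le\epsilon_N$. Since $\|B(z(\epsilon_N))\|\le\epsilon_N\|z^*\|$, we get $\|B(y)\|=\mathcal O(\epsilon_N)$. Both claims follow from (12).

**Case II: the system is affine.** Write $B(z)=B'(z-z^*)$ with $B'$ linear and monotone. Monotonicity implies $\ker B'=\ker B'^\top$. So $W=\operatorname{Ran}B'$ equals $(\ker B')^\perp$, contains $z^*$, and satisfies $\|B'w\|\ge\sigma\|w\|$ for all $w\in W$ and some $\sigma>0$. By Lemma 3.2(b), $y\in W$, and hence $z_N\in W$.

The estimate for successive calls in the proof of that lemma gives $\|y\|\le3^{2\mu Jh^J}$. By (10), $\|B(y)\|\le\exp(N^{1/5})$ for large $N$. In Step 2 we have $B(z)-B(\bar z)=M^{-1}B'B(\bar z)$ with $B(\bar z)\in W$. So (11) and (10) give
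$$\|B(z_N)\|\le2(1+\sigma^2M^{-2})^{-s/2}\exp(N^{1/5})\le\exp(-N^{1/4})\le\epsilon_N$$
for large $N$. Finally, $\|z_N-z^*\|\le\|B(z_N)\|/\sigma$. ∎

We can now prove the main result.

**Theorem 3.4.** *For each of the oracles (P) and (G), there is one choice of real coefficients in (2) such that the following holds for all $n,m$ and every problem (1) with that oracle and $\Omega\ne\emptyset$.*

*(a) $(x_k,\lambda_k)\to(x^*,\lambda^*)$.*

*(b) With a constant depending on the problem,*
$$|f(x_k)-f(x^*)|+\|Ax_k-b\|+\operatorname{dist}\big(0,\partial f(x_k)+A^\top\lambda_k\big)=\mathcal O(e^{-\Lambda_k^2}).$$

*(c) If $f$ is semialgebraic, then $\|x_k-x^*\|+\|\lambda_k-\lambda^*\|=\mathcal O(e^{-c\Lambda_k^2})$ for some $c>0$ depending on the problem.*

*Proof.* On $V=\mathbb R^n\times\mathbb R^m$, with $z=(u,\lambda)$, let
$$T_1(z)=(P(u),0),\qquad T_2(z)=(A^\top\lambda,Au-b),\qquad T_3(z)=(u,0).$$
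These are Lipschitz gradients. Indeed, $T_2$ is the gradient of $\langle\lambda,Au-b\rangle$, and $\operatorname{prox}_f$ is the gradient of $\frac12\|\cdot\|^2$ minus the Moreau envelope of $f$.

For oracle (G), put $x=u$ and
$$B(z)=T_1z+2T_3T_2z-T_2z=(\nabla f(x)+A^\top\lambda,\ b-Ax).$$
This map is monotone by convexity.

For oracle (P), put $x=\operatorname{prox}_f(u-A^\top\lambda)$, so that $(x,0)=T_1(z-T_2z)$, and
$$B(z)=T_3z-(x,0)-T_2(x,0)=(u-x,\ b-Ax).$$
Here $p=u-x-A^\top\lambda$ belongs to $\partial f(x)$. For two points $z,z'$ we have
$$\langle B(z)-B(z'),z-z'\rangle=\|(u-x)-(u'-x')\|^2+\langle p-p',x-x'\rangle\ge0.$$

In both cases $B$ is a fixed program, it is monotone, and its zero set is $\Omega$. Moreover, $B(z)=(\zeta,b-Ax)$ with $\zeta\in\partial f(x)+A^\top\lambda$. Convexity gives
$$-\langle\lambda^*,Ax-b\rangle\le f(x)-f(x^*)\le\langle\zeta,x-x^*\rangle-\langle\lambda,Ax-b\rangle.\tag{13}$$

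Each application of $T_1$ or $T_2$ in a constant program is one step of (2), and $T_3$ only deletes the dual component. Run Algorithm 1 successively for $N=1,2,4,\dots$, allotting $N+2$ steps to computing $z_N$ and its associated pair $(x,\lambda)$. Let $(x_k,\lambda_k)$ be the last pair completed by step $k$, or $0$ if there is none. For large $k$, its budget satisfies $k/8\le N\le k$. This defines the coefficients in (2) without reference to the problem.

The pair $(x,\lambda)$ is a Lipschitz function of $z$ and equals $(x^*,\lambda^*)$ at $z^*$. Also $\Lambda_N/\Lambda_k\to1$. Thus Theorem 3.3, (10) and (13) prove (a) and (b).

If $f$ is semialgebraic, so is the function $\epsilon\mapsto\|z(\epsilon)-z^*\|$. A semialgebraic function that tends to $0$ as $\epsilon\downarrow0$ is $\mathcal O(\epsilon^\gamma)$ for some $\gamma>0$ [22, Section 2.6]. Theorem 3.3 and (10) now give (c). ∎

Taking $A=0$ and $b=0$ gives the following statement.

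**Corollary 3.5.** *There are real numbers $\alpha_{ki},\alpha'_{ki}$ with the following property. For every $n$ and every convex $f:\mathbb R^n\to\mathbb R$ with a Lipschitz gradient and a minimizer, the method*
$$y_k=\sum_{i<k}\alpha_{ki}\nabla f(y_i),\qquad x_k=\sum_{i\le k}\alpha'_{ki}\nabla f(y_i)$$
*satisfies $x_k\to x^*$ and $f(x_k)-\min f=\mathcal O(e^{-\Lambda_k^2})$. In particular, the error is $o(k^{-p})$ for every $p>0$.*

**Remark 1.** Compared with [6], Theorem 3.4 needs no subproblem coupling $f$ and $A$. Minimum-norm convergence needs neither smoothness nor a trajectory condition, and the multiplier is selected as well. On the other hand, only the outputs are shown to converge, not the query points. The coefficients come from a compactness argument and can be very large, and the rate is guaranteed only after an astronomically large number of steps.

## 4 Examples

In view of Remark 1, we report no numerical experiments. The first example uses the classical polynomial argument [12, 14] to show that two restrictions in Theorem 3.4 are necessary.

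**Example 1: Dependence on the problem and finite dimension.** Take any scheme (2), with $n=m=1$, $f=0$ and $A=b=a\in[-1,1]$. Then $x_k$ is a polynomial in $a$ of degree at most $k$ that vanishes at $0$. So $\pi_k(a)=ax_k-a$ has degree at most $k+1$, and $\pi_k'(0)=-1$. Bernstein's inequality gives
$$\max_{|a|\le1}|\pi_k(a)|\ge\frac1{k+1}.$$
Thus the constant in Theorem 3.4(b) cannot be bounded in terms of the dimensions, $\|A\|$, $\|x^*\|$ and $\|\lambda^*\|$.

Now let $f=0$ on the Hilbert space of square-summable sequences. Let $A$ be diagonal with entries dense in $[-1,1]$, and let $b=A\bar x$. Then $Ax_k-b=\pi_k(A)\bar x$ and $\|\pi_k(A)\|\ge1/(k+1)$. By the uniform boundedness principle, some $\bar x$ satisfies
$$\limsup_{k\to\infty}\,k\ln k\,\|Ax_k-b\|=\infty.$$
So the theorem fails in infinite dimension, even for a fixed problem.

**Example 2: Sparse recovery and semidefinite programming.** The objective $\|x\|_1+\frac\delta2\|x\|_2$, $\delta\ge0$, considered in [6] is finite, coercive and semialgebraic. All parts of Theorem 3.4 therefore apply with oracle (P) whenever $Ax=b$ is consistent.

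They also apply to every semidefinite program in standard form that has a saddle point. There $f$ is a linear function plus the indicator of the semidefinite cone, and each step needs one projection onto that cone. Strict complementarity and uniqueness are not required.

## 5 Conclusion

On a fixed finite-dimensional problem with a saddle point, neither $k^{-1}$ nor $k^{-2}$ is an asymptotic barrier for explicit algorithms with prescribed coefficients. For each oracle, one such algorithm selects the minimum-norm saddle point and reduces the residuals faster than every power of $k$. On affine blocks of the problem, ordinary proximal steps are already fast. On the other blocks, the nonlinearity of the oracle supplies the inner products that a cutting-plane method needs. We do not know whether the rate $e^{-\Lambda_k^2}$ is close to optimal for schemes (2), or whether geometric convergence on every problem is possible.

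## References

1. Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983), 372–376.
2. H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, *SIAM J. Optim.* 26 (2016), 1824–1834.
3. Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu, No universal remainder rate for Chambolle–Dossal acceleration, arXiv:2609.31557.
4. H.-l. Li, X. He, Y.-b. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930.
5. R. I. Boţ, E. R. Csetnek, D.-K. Nguyen, Fast augmented Lagrangian method in the convex regime with convergence guarantees for the iterates, *Math. Program.* 200 (2023), 147–197.
6. H.-l. Li, Y.-b. Xiao, X. He, K. Zhao, Convergence rates of mixed primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization, arXiv:2610.39144.
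7. H.-l. Li, Y.-b. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420.
8. A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011), 120–145.
9. R. I. Boţ, D.-K. Nguyen, C. Zong, Fast reflected forward-backward algorithm: achieving fast convergence rates for convex optimization with linear cone constraints, *J. Sci. Comput.* (2025).
10. L. Condat, A. Sadiev, P. Richtárik, A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization, arXiv:2604.09245.
11. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
12. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992), 153–175.
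13. Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021), 1–35.
14. Y. Arjevani, O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, *Proc. ICML*, 2016.
15. Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145 (2014), 451–482.
16. M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks* 6 (1993), 861–867.
17. P. Kidger, T. Lyons, Universal approximation with deep narrow networks, *Proc. COLT*, 2020.
18. T. Maehara, K. Murota, Algorithm for error-controlled simultaneous block-diagonalization of matrices, *SIAM J. Matrix Anal. Appl.* 32 (2011), 605–620.
19. Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, *J. Complexity* 15 (1999), 200–213.
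20. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.
21. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
22. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
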